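# Differentially Private Functional Linear Regression in Three Rounds: A Short Proof of the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Cai determined, up to a logarithmic factor, the minimax prediction risk of fully observed functional linear regression under $\rho$-zero concentrated differential privacy. Their upper bound combines logarithmically many rounds of private preconditioning with an analysis of noisy gradient descent. We give a short proof that uses two noisy covariance matrices and one noisy linear equation.

The argument gives more than the original. It removes the logarithmic factor and the eigenvalue assumption, and it requires only finite noise variance. With a short proof of the lower bound, this identifies the exact rate $n^{-r/(r+1)}+(\rho n^2)^{-r/(r+2)}$. A separate supplement proves the original bound for the original algorithm.

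## 1 Introduction

Curves recorded by medical and wearable devices are useful predictors, but they can identify the people who produced them. Differential privacy (DP) [Dwork et al., 2006] limits what an analysis reveals about any one person. For functional linear regression (FLR), whose non-private rates are classical [Cai and Yuan, 2012], the statistical price of this protection was found by Li and Cai [2025].

Keeping $p$ basis coefficients turns FLR into a linear regression. Two obstacles remain:

- *Ill-conditioning.* The privacy noise must be shaped to an unknown covariance with decaying spectrum. Li and Cai learn it down to its smallest eigenvalue, gaining a factor of two per round.
- *Unbounded data.* Each record must have bounded influence. Li and Cai discard long covariates and truncate residuals, and then follow the resulting projected noisy gradient iteration.

We show that neither iteration is needed.

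### 1.1 Problem Formulation

We observe $n\ge3$ independent copies of $(X,y)$, where

$$y=\langle X,\beta^*\rangle_{L^2}+\varepsilon. \tag{1}$$

Here $X$ is a centered Gaussian element of $L^2(T)$. The noise is centered, independent of $X$, and has variance at most $\sigma^2$. Fix an orthonormal basis $(e_j)$, identify functions with their coefficients, and let $\Sigma$ be the unknown covariance matrix of $X$. As in Li and Cai [2025], $\operatorname{Tr}\Sigma$ is bounded by a given constant, and we rescale so that $\operatorname{Tr}\Sigma\le1$.

For $r\ge1$, the slope belongs to

$$\mathcal F=\mathcal F(r,R,C_*)=\{\beta:\ \|\beta\|\le R,\ \ \langle\beta_{>q},\Sigma_{>q}\beta_{>q}\rangle\le C_*q^{-r}\ \text{ for all }q\ge1\}.$$

A predictor $\hat\zeta$ has excess risk $\mathcal R(\hat\zeta)=\mathbb E_{X}[\hat\zeta(X)-\langle X,\beta^*\rangle]^2$, where $X$ is a new covariate.

**Definition 1.1** ($\rho$-zCDP; Bun and Steinke, 2016). An algorithm is $\rho$-zCDP if its output laws $P,Q$ on any two data sets differing in one record satisfy
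$$\frac1{\alpha-1}\log\int(dP/dQ)^\alpha\,dQ\le\rho\alpha\qquad\text{for all }\alpha>1.$$

### 1.2 Our Contribution

The main result of Li and Cai [2025, Theorems 3.4 and 3.6] is the upper bound

$$\sup_{\beta^*\in\mathcal F}\mathbb E\,\mathcal R(\hat\zeta)\lesssim n^{-\frac r{r+1}}+(\rho n^2)^{-\frac r{r+2}}(\log n)^{\frac{2r}{r+2}} \tag{2}$$

for a polynomial-time $\rho$-zCDP estimator, together with a lower bound that lacks the logarithm. Their upper bound assumes sub-Gaussian noise and

$$\lambda_{\min}(\Sigma_{\le q})\ge c_{\rm eig}\,q^{-\kappa}\qquad\text{for all }q\ge1. \tag{3}$$

We prove both halves. Our upper bound has no logarithm and needs neither assumption. It rests on three observations.

1. *Preconditioning can start from $I/p$.* A round needs only a trace bound on the normalized covariance. From this start, two rounds reach the resolution $p^2/(\rho n^2)$, and smaller eigenvalues do not affect the rate.
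2. *One linear equation replaces gradient descent.* We precondition the normal equations on the left only. The unknown then stays in a Euclidean ball, on which the noise is uniformly small.
3. *Gaussian weights bound the data without bias.* The reweighted design is still Gaussian, so Stein's identity gives an exact linear equation between bounded moments.

This proof uses a simpler estimator than that of Li and Cai. Since they phrase (2) for their own algorithm, Supplement B proves that statement as well. Nothing else depends on Supplement B. We do not treat their extension to discretely observed curves, and our comparison with their proof relies on the account in their main text.

### 1.3 Related Work

**Private covariance estimation.** Recursive private preconditioning is due to Kamath et al. [2019]. Our update is the CoinPress step of Biswas et al. [2020], with a smooth weight in place of clipping. What we add is the starting point and the two-round calculation.

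**Private linear regression.** Perturbing the normal equations is a standard method; see Wang [2018]. The closest precedent for our last round is Chen et al. [2025], who learn a normalizing matrix iteratively and then solve a weighted regression for bounded data. The idea of weighted equations normalized on one side comes from there. Brown et al. [2024] and Anderson et al. [2025] give other efficient estimators for ill-conditioned designs, based on stable outlier removal and sum-of-squares programming respectively.

Stein's identity was applied to regression by Brillinger [1982] and to private regression by Milionis et al. [2022]. Gaussian reweighting appears, for example, in Brubaker and Vempala [2008].

**Lower bounds.** Our lower bound is a condensed form of a known method. It combines the score attack of Cai et al. [2021, 2023], which Li and Cai adapt to zCDP, with the van Trees argument [Gill and Levit, 1995]. Cai et al. [2024] use this combination in federated regression.

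### 1.4 Organization of the Paper

Section 2 treats finite-dimensional regression, Section 3 treats FLR, and Section 4 concludes. Complete proofs follow in the supplements.

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|h\|_M^2=h^\top Mh$. The symbols $\preceq$ and $\prec$ denote the semidefinite and definite orders. Subscripts $\le q$, $>q$ and $J$ select subvectors and principal submatrices. Constants in $\lesssim$ and $\asymp$ depend only on $r,R,C_*,\sigma$ and on constants named in the hypotheses.

## 2 Private Linear Regression in Three Rounds

In this section the records are i.i.d. copies of $(u,y)$, with

$$y=\langle u,\theta^*\rangle+z+\varepsilon,\qquad u\sim N(0,S)\text{ in }\mathbb R^p,\qquad \operatorname{Tr}S\le1. \tag{4}$$

The matrix $S$ may be singular. The term $z$ will be the contribution of the omitted basis coefficients.

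### 2.1 General Mechanisms and Tools

We quote two groups of standard facts.

**Lemma 2.1** (Bun and Steinke, 2016). *Adding independent $N(0,\tau^2)$ noise to the entries of a statistic of Euclidean sensitivity $\Delta$ is $\Delta^2/(2\tau^2)$-zCDP. Budgets add under adaptive composition and are preserved by post-processing. Moreover, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.*

**Lemma 2.2** (Vershynin, 2012, Corollary 5.35 and Remark 5.40).

*(i) If $Z$ has i.i.d. $N(0,1)$ entries and at most $p$ rows and columns, then $\mathbb P(\|Z\|\ge2\sqrt p+t)\le2e^{-t^2/2}$ for $t\ge0$. In particular, $\mathbb E\|Z\|^2\lesssim p$.*

*(ii) There is an absolute constant $C_0$ with the following property. Let $g_1,\dots,g_m$ be i.i.d. $N(0,I_p)$ with $m\ge C_0p$, and fix a measurable $w:\mathbb R^p\to[0,1]$. With probability at least $1-2e^{-m/C_0}$, the matrix $m^{-1}\sum_iw(g_i)g_ig_i^\top$ is within $1/50$ of its mean in operator norm.*

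Part (ii) is the usual sample covariance bound, applied to the sub-Gaussian vectors $\sqrt{w(g_i)}\,g_i$.

The next lemma describes the effect of a Gaussian weight.

**Lemma 2.3** (Gaussian weights). *Let a vector $x$ and scalars $\xi,\ell$ be centered and jointly Gaussian, and let $\varepsilon$ be independent of them. Put $w=e^{-\|x\|^2}$ and $y=\ell+\varepsilon$. Then*

$$\mathbb E[w\xi^2]\ge e^{-3\mathbb E\|x\|^2}\,\mathbb E\xi^2, \tag{5}$$

$$\mathbb E[w]\;\mathbb E[w\xi\arctan y]=\mathbb E\Big[\frac w{1+y^2}\Big]\,\mathbb E[w\xi\ell]. \tag{6}$$

We access the data through a single mechanism. Take disjoint batches $I_1,I_2,I_3$ of size $m=\lfloor n/3\rfloor$. For a scalar, vector or matrix statistic $f$ with $\|f\|_F\le1$, define

$$\widetilde{\mathbb E}_k[f]=\frac1m\sum_{i\in I_k}f(u_i,y_i)+\tau Z,\qquad \tau^2=\frac{12}{\rho m^2},$$

where $Z$ is a fresh standard Gaussian array of the same shape as $f$. The operator norm of the noise is measured by

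$$\lambda=4\tau\sqrt p\asymp\sqrt{p/(\rho n^2)}.$$

### 2.2 Covariance Matrix Estimation

> **Algorithm 1: Two-Round Preconditioner**
>
> Set $M_0=I/p$. For $k=1,2$:
>
> 1. With $v=(pM_{k-1})^{-1/2}u$, let $G_k$ be the symmetric part of $\widetilde{\mathbb E}_k[e^{-\|v\|^2}vv^\top]$.
> 2. Set $M_k=50p\,M_{k-1}^{1/2}(G_k+\lambda I)M_{k-1}^{1/2}$. Stop and report failure unless $M_k\succ0$.
>
> Return $M_2$.

**Theorem 2.4.** *If $m\ge C_0p$ and $p^3\le\rho n^2$, then with probability at least $1-8e^{-p}$, Algorithm 1 does not fail and*

$$S\preceq M_2\preceq C(S+p\lambda^2I), \tag{7}$$

*where $C$ is an absolute constant.*

### 2.3 Linear Regression with General Covariance

> **Algorithm 2: Three-Round Regression**
>
> 1. Run Algorithm 1. If it fails, return $\hat\theta=0$.
> 2. With $v=(pM_2)^{-1/2}u$ and $w=e^{-\|u\|^2-\|v\|^2}$, compute
> $$\tilde B=\widetilde{\mathbb E}_3[wvu^\top],\quad \tilde b=\widetilde{\mathbb E}_3[wv\arctan y],\quad \tilde a=\widetilde{\mathbb E}_3[w],\quad \tilde s=\widetilde{\mathbb E}_3\Big[\frac w{1+y^2}\Big].$$
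> Project $\tilde a$ and $\tilde s$ onto $[0,1]$.
> 3. Return the least-norm minimizer $\hat\theta$ of $\|\tilde s\tilde B\theta-\tilde a\tilde b\|$ over $\|\theta\|\le R$.

The last step is least squares over a ball, so the algorithm runs in polynomial time.

**Proposition 2.5.** *Algorithm 2 is $\rho$-zCDP.*

**Assumption 2.6.** The pair $(u,z)$ is centered, jointly Gaussian and independent of $\varepsilon$. Also $\|\theta^*\|\le R$, $\mathbb Ez^2\le\mu^2$ and $\mathbb Ey^2\le R^2+\sigma^2$.

**Theorem 2.7.** *Under Assumption 2.6, if $p^3\le\rho n^2$, then*

$$\mathbb E\|\hat\theta-\theta^*\|_S^2\lesssim\frac pn+\frac{p^2}{\rho n^2}+\mu^2+e^{-p}.$$

## 3 Private Functional Linear Regression

We assume $\rho n^2\ge1$ and set

$$p=\Big\lfloor\min\big\{n^{\frac1{r+1}},(\rho n^2)^{\frac1{r+2}}\big\}\Big\rfloor,\qquad\text{so that}\qquad p^{-r}\asymp n^{-\frac r{r+1}}+(\rho n^2)^{-\frac r{r+2}}. \tag{8}$$

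For $\rho n^2<1$ the minimax risk is of constant order. The zero predictor has risk at most $R^2$, and the lower bound for $\rho=n^{-2}$ still applies.

### 3.1 Upper Bound

Apply Algorithm 2 to $u_i=(\langle X_i,e_j\rangle)_{j\le p}$ and $y_i$, and put $\hat\zeta(X)=\sum_{j\le p}\hat\theta_j\langle X,e_j\rangle$.

**Theorem 3.1.** *The predictor $\hat\zeta$ is $\rho$-zCDP. For every $r\ge1$, uniformly over all $\Sigma$ with $\operatorname{Tr}\Sigma\le1$,*

$$\sup_{\beta^*\in\mathcal F}\mathbb E\,\mathcal R(\hat\zeta)\lesssim n^{-\frac r{r+1}}+(\rho n^2)^{-\frac r{r+2}}.$$

For $\epsilon\le1$ and $\delta\le e^{-1}$, Lemma 2.1 gives the $(\epsilon,\delta)$-DP version on taking $\rho=\epsilon^2/(8\log(1/\delta))$.

### 3.2 Lower Bound

The lower bound of Li and Cai does not specify the covariance and must be read as a worst-case statement. Indeed, for diagonal $\Sigma$ with $\Sigma_{jj}\asymp j^{-\gamma}$ and $\gamma>r$, Theorem 3.1 applies with $\gamma$ in place of $r$ and gives a faster rate. We make the hard covariances explicit.

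**Theorem 3.2.** *Let $\varepsilon\sim N(0,\sigma^2)$ with $\sigma>0$, and let $J=\{p+1,\dots,2p\}$ with $p$ as in (8). Suppose that, for a constant $c_0>0$, some diagonal matrix $D$ satisfies*

$$c_0p^{-r}I\preceq D\preceq\Sigma_J\preceq D/c_0. \tag{9}$$

*Then every $\rho$-zCDP predictor $\hat\zeta$, even one that knows $\Sigma$, satisfies*

$$\sup_{\beta^*\in\mathcal F}\mathbb E\,\mathcal R(\hat\zeta)\gtrsim n^{-\frac r{r+1}}+(\rho n^2)^{-\frac r{r+2}}.$$

Condition (9) holds in each of the following cases:

- $\Sigma$ is diagonal and $\Sigma_{jj}\gtrsim j^{-r}$.
- $\lambda_{\min}(\Sigma_{\le q})\gtrsim q^{-\gamma}$ and $\|\Sigma_{>q}\|\lesssim q^{-\gamma}$ for all $q$, where $\gamma\le r$.
- $\Sigma=\frac12(\Sigma'+p^{-1}\Pi_J)$, where $\Pi_J$ is the coordinate projection onto $J$ and $\Sigma'$ is any diagonal covariance of trace at most one.

The last case is available for every $r\ge1$, and it satisfies (3) whenever $\Sigma'$ does. Thus (8) is the exact minimax rate over slopes and covariances.

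## 4 Discussion

Two rounds suffice because each one multiplies the unresolved part of the covariance by about $p\lambda$:

$$1/p\ \longrightarrow\ \lambda\ \longrightarrow\ p\lambda^2\asymp p^2/(\rho n^2).$$

The last quantity is the cost of privacy itself. Since $\|\theta^*\|\le R$, eigenvalues below this level contribute no more than that order to the prediction error. This is why (3) is unnecessary. The requirement $p\lambda\lesssim1$ follows from $r\ge1$.

Gaussianity of $X$, which is part of the model of Li and Cai, is essential to identity (6). Our argument does not give the rate without a logarithm for general sub-Gaussian designs.

## Supplement A: Proofs of the Main Results

### A.1 Proof of Lemma 2.3

For (5), we may assume $\mathbb E\xi^2=1$. Cauchy–Schwarz and the Gaussian fourth moment give $\mathbb E[\xi^2x_j^2]\le3\mathbb Ex_j^2$. Jensen's inequality for the probability measure $\xi^2d\mathbb P$ then yields
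$$\mathbb E[w\xi^2]\ge e^{-\mathbb E[\xi^2\|x\|^2]}\ge e^{-3\mathbb E\|x\|^2}.$$

For (6), write $(x,\xi,\ell)$ as a linear image of a standard Gaussian vector. Multiplying the density of that vector by $w$ subtracts a nonnegative quadratic form from the exponent. Hence, under $d\mathbb Q=w\,d\mathbb P/\mathbb Ew$, the pair $(\xi,\ell)$ is still centered Gaussian and independent of $\varepsilon$.

Stein's identity [Stein, 1981] states that for such a pair, $\mathbb E_{\mathbb Q}[\xi\psi(\ell)]=\mathbb E_{\mathbb Q}[\psi'(\ell)]\,\mathbb E_{\mathbb Q}[\xi\ell]$ whenever $\psi$ has a bounded continuous derivative. Apply it to $\psi=\arctan(\cdot+\varepsilon)$, average over $\varepsilon$, and multiply by $(\mathbb Ew)^2$. ∎

### A.2 Proof of Theorem 2.4

Condition on the rounds before round $k$, and suppose that

$$M_{k-1}\succ0,\qquad \operatorname{Tr}(M_{k-1}^{-1}S)\le p. \tag{10}$$

This holds for $k=1$ because $\operatorname{Tr}S\le1$. We can write $v=\Gamma^{1/2}g$ with $g\sim N(0,I_p)$, where $\Gamma=p^{-1}M_{k-1}^{-1/2}SM_{k-1}^{-1/2}$ has trace at most one. By (5),
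$$e^{-3}I\preceq\mathbb E[e^{-\|v\|^2}gg^\top]\preceq I.$$

By Lemma 2.2, with probability at least $1-4e^{-p}$, the batch average of $e^{-\|v\|^2}gg^\top$ is within $1/50$ of this mean and $\|\tau Z\|<\lambda$. Since $e^{-3}>2/50$, we then have $\Gamma/50\prec G_k+\lambda I\preceq2\Gamma+2\lambda I$. Equivalently,

$$S\prec M_k\preceq100\,(S+p\lambda M_{k-1}).$$

The left inequality gives (10) for the next round. The right inequality, used twice, gives
$$M_2\preceq100S+10^4p\lambda\,(S+\lambda I).$$
Finally, $p\lambda\lesssim1$ because $p^3\le\rho n^2$. ∎

### A.3 Proof of Proposition 2.5

We have $te^{-t^2}\le1/2$, $t^2e^{-t^2}\le1$ and $|\arctan y|\le2$. So each of the six statistics has Frobenius norm at most one on every possible record. Each average therefore has sensitivity at most $2/m$ and costs $(2/m)^2/(2\tau^2)=\rho/6$. Lemma 2.1 completes the proof. ∎

### A.4 Proof of Theorem 2.7

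Put $h=\hat\theta-\theta^*$. We always have $\|h\|_S\le\|h\|\le2R$. The claim is therefore trivial if $m<C_0p$. Otherwise, the exceptional event of Theorem 2.4 contributes $O(e^{-p})$. Condition on an $M_2$ satisfying (7). The third batch is independent of it, and $\operatorname{Cov}(v)\preceq I/p$.

*The population equation.* Let $B,b,a,s$ be the means of the four statistics in Algorithm 2, and put $F(\theta)=sB\theta-ab$. Apply (6) to each coordinate of $v$, with $x=(u,v)$ and $\ell=\langle u,\theta^*\rangle+z$. This gives

$$F(\theta)=sB(\theta-\theta^*)-s\,\mathbb E[wvz].$$

For a unit vector $e$, Cauchy–Schwarz gives $\mathbb E|\langle e,v\rangle z|\le\mu/\sqrt p$. Hence $\|F(\theta^*)\|\le\mu/\sqrt p$. Also, by Jensen's inequality,
$$s\ge\mathbb Ee^{-\|u\|^2-\|v\|^2-y^2}\ge e^{-2-R^2-\sigma^2}.$$

*The noisy equation.* Each of the four averages has variance at most $1/m$ in Frobenius norm. Its added noise has mean squared operator norm $O(\lambda^2)$, and projection onto $[0,1]$ only improves $\tilde a$ and $\tilde s$. Since $\tilde a,\tilde s,\|B\|,\|b\|\le1$,

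$$\Delta:=\sup_{\|\theta\|\le R}\|\tilde s\tilde B\theta-\tilde a\tilde b-F(\theta)\|\le R\|\tilde B-B\|+R|\tilde s-s|+\|\tilde b-b\|+|\tilde a-a|.$$

Thus $\mathbb E\Delta^2\lesssim1/n+\lambda^2$. As $\theta^*$ is feasible, the definition of $\hat\theta$ gives $\|F(\hat\theta)\|\le\|F(\theta^*)\|+2\Delta$. Consequently,

$$\|Bh\|=s^{-1}\|F(\hat\theta)-F(\theta^*)\|\lesssim\mu/\sqrt p+\Delta. \tag{11}$$

*The prediction error.* We use (5), then $u=(pM_2)^{1/2}v$, and then Cauchy–Schwarz with (7) and (11):

$$e^{-6}\|h\|_S^2\le\mathbb E_u[w\langle u,h\rangle^2]=\sqrt p\,\langle M_2^{1/2}h,Bh\rangle\lesssim\big(\|h\|_S+\sqrt p\,\lambda\big)\big(\mu+\sqrt p\,\Delta\big).$$

Solving this quadratic inequality gives $\|h\|_S^2\lesssim p\lambda^2+\mu^2+p\Delta^2$. Take expectations and recall that $p\lambda^2\asymp p^2/(\rho n^2)$. ∎

### A.5 Proof of Theorem 3.1

Each $u_i$ depends on one record, so privacy follows from Proposition 2.5. Model (4) and Assumption 2.6 hold with
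$$S=\Sigma_{\le p},\qquad \theta^*=\beta^*_{\le p},\qquad z=\sum_{j>p}\beta_j^*\langle X,e_j\rangle,\qquad \mu^2=C_*p^{-r}.$$
Since $r\ge1$, we have $p^3\le p^{r+2}\le\rho n^2$. Theorem 2.7 and (8) give

$$\mathbb E\,\mathcal R(\hat\zeta)\le2\,\mathbb E\|\hat\theta-\theta^*\|_S^2+2\mu^2\lesssim\frac pn+\frac{p^2}{\rho n^2}+p^{-r}+e^{-p}\lesssim p^{-r}.\qquad∎$$

### A.6 Proof of Theorem 3.2

*A cube of slopes.* Let $d^2=c_0\min\{R^2,2^{-r}C_*\}\,p^{-r-1}$. For $\eta\in[-d,d]^p$, let $\beta$ equal $\Sigma_J^{-1/2}\eta$ on $J$ and zero elsewhere. By (9), $\|\beta_J\|_D^2\le\|\eta\|^2\le pd^2$, and hence $\|\beta\|\le R$. Because $D$ is diagonal,
$$\langle\beta_{>q},\Sigma_{>q}\beta_{>q}\rangle\le\|\beta_J\|_D^2/c_0\le C_*(2p)^{-r}.$$
The left side vanishes for $q\ge2p$, so $\beta\in\mathcal F$.

In this submodel $y=\langle g,\eta\rangle+\varepsilon$, where $g=\Sigma_J^{-1/2}(\langle X,e_j\rangle)_{j\in J}\sim N(0,I_p)$. Let $\hat\eta$ be the projection of $\mathbb E_X[\hat\zeta(X)g]$ onto the cube, or zero if $\hat\zeta$ is not square integrable. Then $\hat\eta$ is $\rho$-zCDP, and Bessel's inequality gives $\|\hat\eta-\eta\|^2\le\mathcal R(\hat\zeta)$.

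*Integration by parts.* Draw $\eta$ from the density $\nu(\eta)=\prod_jd^{-1}\cos^2(\pi\eta_j/(2d))$ on the cube, and put $V^2=\mathbb E\|\hat\eta-\eta\|^2$. It suffices to show $V^2\gtrsim p^{-r}$.

The prior score is $s_0=\nabla\log\nu(\eta)$, with $\mathbb E\|s_0\|^2=\pi^2p/d^2$. The score of record $i$ is $s_i=\sigma^{-2}\varepsilon_ig_i$. Given $\eta$, the vectors $s_1,\dots,s_n$ are independent and centered, with covariance $\sigma^{-2}I$. Since $\nu$ vanishes on the boundary, integration by parts in each $\eta_j$ gives

$$p=\mathbb E\langle\hat\eta-\eta,s_0\rangle+\sum_{i=1}^n\mathbb E\langle\hat\eta-\eta,s_i\rangle. \tag{12}$$

By Cauchy–Schwarz, the first term is at most $V\pi\sqrt p/d$, and the sum is at most $V\sqrt{np}/\sigma$.

*Using privacy.* Let $\hat\eta'$ be the output when record $i$ is replaced by a fresh draw. Given $\eta$ and both data sets, let $P$ and $Q$ be the laws of $\hat\eta$ and $\hat\eta'$. Definition 1.1 with $\alpha=2$ says that $\int(dP/dQ-1)^2dQ\le e^{2\rho}-1$. For $f=\langle\,\cdot-\eta,s_i\rangle$, Cauchy–Schwarz therefore gives
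$$\int f\,dP\le\int f\,dQ+\sqrt{e^{2\rho}-1}\,\Big(\int f^2dQ\Big)^{1/2}.$$

Given $\eta$, the score $s_i$ is independent of $\hat\eta'$. So $\mathbb E\int f\,dQ=0$ and $\mathbb E\int f^2dQ=V^2/\sigma^2$. By Jensen's inequality, each summand in (12) is at most $V\sqrt{e^{2\rho}-1}/\sigma$. Altogether,

$$p\lesssim V\Big(p^{1+r/2}+\min\big\{\sqrt{np},\ n\sqrt{e^{2\rho}-1}\big\}\Big).$$

If $n\le(2p)^{r+1}$, the first entry of the minimum is $O(p^{1+r/2})$. Otherwise (8) forces $\rho n^2\le(2p)^{r+2}$. Then $\rho\le1$, so $e^{2\rho}-1\le7\rho$, and the second entry is $O(p^{1+r/2})$. In both cases $V^2\gtrsim p^{-r}$. ∎

## Supplement B: The Bound for the Algorithm of Li and Cai

We now prove (2) for Algorithm 5 of Li and Cai [2025]. One uniform bound over large subsets of the sample, of a kind familiar in robust regression [Bhatia et al., 2015], handles both the truncations and the reuse of data.

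Keep $u,S,\theta^*,z,\mu$ as in A.5, and write $n=2m$ for simplicity. On the first half of the data, their algorithm sets $M_0=I$ and computes, for $t\le T_1$,

$$M_t=\frac1m\sum_{i:\,\|M_{t-1}^{-1/2}u_i\|\le L}u_iu_i^\top+2^{-t}I+\tau_1M_{t-1}^{1/2}N_tM_{t-1}^{1/2},\qquad\tau_1^2=\frac{4L^4T_1}{\rho m^2}.$$

Here $N_t$ is symmetric with a standard Gaussian upper triangle. We take the output to be zero if some $M_t$ is not positive definite.

On the second half, put $A=M_{T_1}^{-1/2}$, $v_i=Au_i$ and $\mathcal C=\{\eta:\|A\eta\|\le R\}$. Let $\psi$ be truncation to $[-L_y,L_y]$, and let
$$H(\eta)=\frac1m\sum_{i:\,\|v_i\|\le L}\psi(v_i^\top\eta-y_i)\,v_i.$$
Starting from $\eta_0=0$, the algorithm iterates

$$\eta_{t+1}=\operatorname{Proj}_{\mathcal C}\big(\eta_t-\gamma H(\eta_t)+\gamma\tau_2W_t\big),\qquad W_t\sim N(0,I_p),\qquad\tau_2^2=\frac{4L^2L_y^2T_2}{\rho m^2},$$

and returns $A\eta_{T_2}$. The normalized statistics have sensitivities at most $2L^2/m$ and $2LL_y/m$, so Lemma 2.1 gives $\rho$-zCDP.

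**Theorem B.1.** *Assume (3) and sub-Gaussian noise. Fix $\gamma\in(0,1/8]$ and a sufficiently large constant $K$. Take*
$$p\asymp\min\{n^{\frac1{r+1}},(\rho n^2/\log^2n)^{\frac1{r+2}}\},\quad L=K\sqrt p,\quad L_y\asymp\sqrt{\log n},\quad T_2=\lceil K\log n\rceil,$$
*and $T_1\ge1$ with $\log_2\lambda_{\min}(S)^{-1}\le T_1\lesssim\log(2p)$, as (3) permits. Then (2) holds.*

*Proof.* The loss is bounded. We may therefore assume that $n$ is large and discard events of probability $O(p^{-r})$.

*Good events.* Write $u_i=S^{1/2}g_i$. For a small absolute constant $\alpha>0$, each half satisfies

$$\tfrac12I\preceq\frac1m\sum_{i\in U}g_ig_i^\top\preceq2I\qquad\text{for all }U\text{ with }|U|\ge(1-\alpha)m, \tag{13}$$

except with probability $2e^{-cm}$. This follows from Lemma 2.2(ii) and a union bound over at most $(e/\alpha)^{\alpha m}$ sets.

Next, $\|N_t\|\le C\sqrt p$ with probability at least $1-4e^{-p}$ [Vershynin, 2018, Corollary 4.4.8], and $p\tau_1^2\lesssim1/\log n$. So $\|\tau_1N_t\|\le1/24$ for all $t$, except with probability $4T_1e^{-p}$. Finally, Chebyshev's inequality gives $m^{-1}\sum y_i^2\lesssim1$ on the second half, except with probability $O(1/n)$. Assume all these events.

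*The preconditioner.* Taking traces in (13) gives $m^{-1}\sum\|g_i\|^2\le2p$. Hence, whenever $S\preceq CM$, Markov's inequality shows that at most $\alpha m/2$ records have $\|M^{-1/2}u_i\|>L$, provided $K^2\ge4C/\alpha$.

Put $S_t=S+2^{-t}I$. We claim that $S_t/4\preceq M_t\preceq3S_t$ for $t\ge1$. The induction step needs only $S\preceq CM_{t-1}$ and $M_{t-1}\preceq3S_{t-1}$, and $M_0$ satisfies these under any constant trace bound. By (13), the first two terms of $M_t$ sum to a matrix between $S_t/2$ and $2S_t$. The third lies between $\pm M_{t-1}/24$, hence between $\pm S_t/4$. This proves the claim. As $S_{T_1}\preceq2S$, we obtain $I/6\preceq ASA\preceq4I$.

*Contraction.* Let $\eta^*=A^{-1}\theta^*\in\mathcal C$. By (13), $m^{-1}\sum(v_i^\top\eta-y_i)^2\lesssim1$ uniformly on $\mathcal C$. So for any $\eta\in\mathcal C$, the number of residuals truncated at $\eta$ or at $\eta^*$ is $O(m/L_y^2)$, which is at most $\alpha m/2$. Since $\psi$ is nondecreasing and 1-Lipschitz,
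$$H(\eta)-H(\eta^*)=Q(\eta-\eta^*),\qquad Q=\frac1m\sum_i\omega_iv_iv_i^\top,$$
where $\omega_i\in[0,1]$ and at least $(1-\alpha)m$ of the $\omega_i$ equal one. By (13), $I/12\preceq Q\preceq8I$. Projection is nonexpansive, so

$$\|\eta_{t+1}-\eta^*\|\le(1-\gamma/12)\|\eta_t-\eta^*\|+\gamma\|H(\eta^*)\|+\gamma\tau_2\|W_t\|. \tag{14}$$

*The error terms.* Conditionally on $A$ alone, $-H(\eta^*)$ is an average of i.i.d. copies of $\psi(z+\varepsilon)\,v\mathbf 1\{\|v\|\le L\}$, whose second moment is $O(p)$. The vector $v\mathbf 1\{\|v\|\le L\}$ is centered and independent of $\varepsilon$. We may thus replace $\psi(z+\varepsilon)$ by $\psi(z+\varepsilon)-\psi(\varepsilon)$ when computing the mean. This difference is at most $|z|$ in absolute value, so the mean has norm at most $2\mu$. Hence $\mathbb E\|H(\eta^*)\|^2\lesssim\mu^2+p/n$.

Unroll (14), use $\|\eta^*\|\lesssim1$, and apply Minkowski's inequality. On the good events, $\|\eta_{T_2}-\eta^*\|^2$ has expectation at most a constant times
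$$\frac1n+\mu^2+\frac pn+\frac{p^2\log^2n}{\rho n^2}\lesssim p^{-r}.$$
Since $\mathcal R\le8\|\eta_{T_2}-\eta^*\|^2+2\mu^2$, this proves (2). ∎
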